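\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[lemma]{Definition}
\newtheorem{exam}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\bfa}{\bm{a}}
\newcommand{\bfe}{\bm{e}}
\newcommand{\bfu}{\bm{u}}
\newcommand{\bfx}{\bm{x}}
\newcommand{\bfy}{\bm{y}}
\newcommand{\bfU}{\bm{U}}
\newcommand{\bfY}{\bm{Y}}
\newcommand{\bfZ}{\bm{Z}}
\newcommand{\bfxi}{\bm{\xi}}
\newcommand{\bfzero}{\bm{0}}
\newcommand{\bfone}{\bm{1}}

\begin{document}

\title[Threshold, Dimension and Dependence]{Generalized Pareto Copulas: The Trade-off between Threshold, Dimension and Dependence}
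\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A generalized Pareto copula (GPC) equals $1-\norm{\bfone-\bfu}_D$ in a neighborhood of $\bfone$, whose size the definition leaves open. We say that it has level $r$ if this formula is exact whenever $\norm{\bfone-\bfu}_D\le r$. How weak can the dependence in a $d$-variate GPC of level $r$ be?

We show that its extremal coefficient is at most $8B$, where $B=\min_{k=0,1,\dots}r^{-k}d^{2^{-k}}$, and that $B^{1-o(1)}$ is attained as $d\to\infty$, uniformly for $r$ bounded away from one. For fixed $r\in(0,1)$ the largest extremal coefficient is therefore $(\log d)^{\log_2(1/r)+o(1)}$, whereas the standard construction of a GPC stops at $1/r$.

At each level $r<1$ we obtain infinite exchangeable sequences which are exactly exceedance stable, although their $D$-norm has no bounded generator. We also prove that $2/d$ is the largest level at which every $D$-norm on $\R^d$, $d\ge2$, has a GPC.
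\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

Let $\bfZ=(Z_1,\dots,Z_d)$ be a random vector (rv) with nonnegative components of mean one. It generates the \emph{$D$-norm}
\[
\norm{\bfx}_D=E\Big(\max_{1\le j\le d}\abs{x_j}Z_j\Big),\qquad \bfx\in\R^d,
\]
which lies between $\norm\cdot_\infty$ and $\norm\cdot_1$. The max-stable distribution functions (df) with standard negative exponential margins are exactly the functions $\exp(-\norm{\bfx}_D)$, $\bfx\le\bfzero$; see \citet[Section 4.4]{fahure10}. The \emph{extremal coefficient}
\[
\theta:=\norm{\bfone}_D\in[1,d]
\]
is the usual measure of the effective number of independent components. Operations on vectors and inequalities between them are understood by components. We write $\bfe_j$ for the unit vectors and $\bfone_T:=\sum_{j\in T}\bfe_j$.

A copula $C$ is a \emph{generalized Pareto copula} (GPC) if
\begin{equation}\label{eq:gpc}
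C(\bfu)=1-\norm{\bfone-\bfu}_D
\end{equation}
for all $\bfu\in[0,1]^d$ in some neighborhood of $\bfone$. These copulas go back to \citet{aulbf12}. \citet{fapawi19} characterize them by their exceedance stability, base a definition of multivariate generalized Pareto distributions on them, and use them to extrapolate exceedance probabilities beyond the data. For the last purpose the neighborhood should be as large as possible. This raises the question of how large it can be.

For $d=2$, the positive part of the right-hand side of \eqref{eq:gpc} is a copula (\citet{kaur95}). For $d\ge3$ this fails in general (\citet{michel08}, \citet[Proposition 5.1.3]{fahure10}). The standard construction (\citet{buihz08}, \citet[Proposition 2.4]{aulbf12}, \citet[Section 5]{fapawi19}) divides a uniform random variable by a bounded generator. With the best choice of the generator it yields \eqref{eq:gpc} on the cube $[1-1/\theta,1]^d$. Correspondingly, generalized Pareto processes are built from generators with integrable supremum (\citet{aulfh13}, \citet{ferdh14}). We are not aware of earlier results on how much further \eqref{eq:gpc} can reach.

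We measure the neighborhood on the scale of probabilities: $C$ has \emph{level} $r$ if \eqref{eq:gpc} holds whenever $\norm{\bfone-\bfu}_D\le r$. This means that all exceedance events with a return period above $1/r$ are stable, see Lemma \ref{lem:stability}. Denote by $\Theta(d,r)$ the supremum of the extremal coefficients of the $d$-variate GPC of level $r$. The standard construction gives $\Theta(d,r)\ge\min(d,1/r)$. Our main result is that the true size is governed by
\begin{equation}\label{eq:B}
B(d,r):=\min_{k=0,1,2,\dots}r^{-k}\,d^{\,2^{-k}}.
\end{equation}
Precisely, for each $\eta\in(0,1/2]$ and $r_0<1$ there is $c>0$ with
\[
c\,B(d,r)^{1-\eta}\le\Theta(d,r)\le 8B(d,r),\qquad d\ge2,\quad 0<r\le r_0.
\]
For a fixed level $r\in(0,1)$ and large $d$ we obtain the sharper bounds
\[
c(r)\left(\frac{\log d}{\log\log\log d}\right)^{\log_2(1/r)}\le\Theta(d,r)\le\frac{16}r\,(\log_2d)^{\log_2(1/r)}.
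\]
Exceedance stability at a fixed level thus leaves room for only polylogarithmically many effectively independent components, whatever the $D$-norm. But it does not force their number to be bounded, and so it does not require a bounded generator.

The upper bound iterates the Chebyshev polynomial argument from the approximate inclusion-exclusion principle of \citet{linn90}. The lower bound needs a new construction, because \eqref{eq:gpc} has to hold exactly, for all thresholds and all subsets of the components at the same time.

Section \ref{sec:level} collects elementary facts on the level. The upper bound is proved in Section \ref{sec:upper}. In Section \ref{sec:construction} we construct GPC from unbounded generators, and in Section \ref{sec:sharp} we deduce the lower bounds. Section \ref{sec:universal} identifies the range in which the level imposes no restriction at all: every $D$-norm on $\R^d$, $d\ge2$, has a GPC of level $r$ iff $r\le2/d$.

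\section{The Level of a GPC}\label{sec:level}

\begin{defi}
Let $r\in(0,1]$. A copula $C$ is a \emph{GPC of level $r$} if there is a $D$-norm such that
\[
1-C(\bfone-\bfx)=\norm{\bfx}_D\qquad\text{for all }\bfx\ge\bfzero\text{ with }\norm{\bfx}_D\le r.
\]
A sequence $U_1,U_2,\dots$ is a \emph{generalized Pareto sequence of level $r$} if $(U_1,\dots,U_d)$ follows a GPC of level $r$ for each $d$. The extremal coefficient of this GPC is then denoted by $\theta(d)$.
\end{defi}

A copula is a GPC iff it has some positive level. The level can also be described without reference to a norm.

\begin{lemma}\label{lem:stability}
Suppose that the rv $\bfU$ follows the copula $C$. Then $C$ is a GPC of level $r$ iff
\begin{equation}\label{eq:stability}
P(\bfU\not\le\bfone-t\bfx)=t\,P(\bfU\not\le\bfone-\bfx),\qquad t\in[0,1],
\end{equation}
for each $\bfx\in[0,1]^d$ with $P(\bfU\not\le\bfone-\bfx)<r$.
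\end{lemma}

\begin{proof}
The function $f(\bfx):=1-C(\bfone-\bfx)$ is continuous and nondecreasing. If $C$ has level $r$, then $f(\bfx)<r$ implies $\norm{\bfx}_D<r$, since otherwise $f(t\bfx)=r$ for some $t\le1$. This gives \eqref{eq:stability}.

Conversely, \eqref{eq:stability} shows that $nf(\bfx/n)$ is eventually constant for each $\bfx\ge\bfzero$. So $C^n(\bfone-\bfx/n)$ converges, and $\lim_nnf(\bfx/n)$ is a $D$-norm, which equals $f$ on $\set{f<r}$. Along each ray, $f$ therefore coincides with this norm until both reach the value $r$.
\end{proof}

For $\bfx\ge\bfzero$ put
\[
L(\bfx):=\set{\bfy\in(0,\infty]^d:\ y_j\le x_j\text{ for some }j}.
\]
Given a generator $\bfZ$, define the \emph{exponent measure} $\nu:=\int_0^\infty P(t/\bfZ\in\cdot\,)\,dt$ on $(0,\infty]^d$. It satisfies
\begin{equation}\label{eq:nu}
\nu(L(\bfx))=\int_0^\infty P\Big(\max_jx_jZ_j\ge t\Big)\,dt=\norm{\bfx}_D,\qquad \bfx\ge\bfzero.
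\end{equation}
In particular $\nu(y_j\le t)=t$. To construct a GPC, one has to imitate this infinite measure by a probability measure.

\begin{lemma}\label{lem:completion}
Let the set $\mathcal R\subset[0,r]^d$ contain $t\bfe_j$ for all $t\in[0,r]$ and all $j$. Suppose that the rv $\bfY$ in $(0,\infty]^d$ satisfies
\begin{equation}\label{eq:Y}
P(\bfY\in L(\bfx))=\norm{\bfx}_D,\qquad\bfx\in\mathcal R.
\end{equation}
Let $W$ be uniform on $(0,1)$ and independent of $\bfY$. Put $U_j:=1-Y_j$ if $Y_j\le r$, and $U_j:=(1-r)W$ otherwise. Then $\bfU$ follows a copula $C$ with $1-C(\bfone-\bfx)=\norm{\bfx}_D$ for $\bfx\in\mathcal R$.
\end{lemma}

\begin{proof}
As $P(Y_j\le t)=t$ for $t\in[0,r]$, each $U_j$ is uniform. For $x_j\le r$, the events $\set{U_j>1-x_j}$ and $\set{Y_j\le x_j}$ differ by a null set.
\end{proof}

\begin{exam}\label{ex:standard}
The restriction of $\nu$ to $L(\bfone/\theta)$ is a probability measure, and it satisfies \eqref{eq:Y} on $[0,1/\theta]^d$. Hence each $D$-norm has a GPC of level $1/\theta$.

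The standard choice $\bfY=U/\bfZ$, with $U$ uniform and independent of the generator $\bfZ$, cannot satisfy \eqref{eq:Y} at a higher level. Indeed, $P(Y_j\le r)=E(\min(1,rZ_j))$ equals $r$ only if $Z_j\le1/r$ almost surely, and these inequalities imply $\theta\le1/r$.
\end{exam}

\section{An Upper Bound for the Extremal Coefficient}\label{sec:upper}

For $n\in\N$ put $\theta_n:=\max_{\abs T\le n}\norm{\bfone_T}_D$, where $T$ runs through subsets of $\set{1,\dots,d}$. Then $\theta_n\le n$, and $\theta_n=\theta$ for $n\ge d$. The following lemma says, roughly, that squaring the number of components multiplies the extremal coefficient by at most $1/r$. The choice of the polynomial in its proof is due to \citet{linn90}.

\begin{lemma}\label{lem:squaring}
Each GPC of level $r$ satisfies
\[
\theta_N\le\frac{\theta_n}r\,\coth^2\Big(\frac n{\sqrt N}\Big),\qquad n,N\in\N.
\]
\end{lemma}

\begin{proof}
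We may assume $N\ge2$. Let $\bfU$ follow the GPC, fix $T$ with $\abs T\le N$, and put $s:=r/\theta_n$. Consider the counts
\[
K:=\abs{\set{j\in T:\,U_j>1-s}},\qquad K'(\bfy):=\abs{\set{j\in T:\,y_j\le s}}.
\]
If $T'\subset T$ has at most $n$ elements, then $\norm{s\bfone_{T'}}_D\le r$, and so
\[
P\Big(\bigcup_{j\in T'}\set{U_j>1-s}\Big)=\norm{s\bfone_{T'}}_D=\nu\Big(\bigcup_{j\in T'}\set{y_j\le s}\Big).
\]
By inclusion-exclusion, the two outer terms remain equal when the unions are replaced by intersections, provided $T'\ne\emptyset$. Summing over all $T'$ of size $m$ gives $E\binom Km=\int\binom{K'}m\,d\nu$ for $1\le m\le n$. Consequently,
\begin{equation}\label{eq:moments}
E(Q(K))=\int Q(K')\,d\nu
\end{equation}
for each polynomial $Q$ of degree at most $n$ with $Q(0)=0$.

Let $\mathcal T_n$ be the Chebyshev polynomial of degree $n$, and choose
\[
Q(z):=1-\frac1\tau\,\mathcal T_n\Big(\frac{N+1-2z}{N-1}\Big),\qquad\tau:=\mathcal T_n\Big(\frac{N+1}{N-1}\Big).
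\]
Then $Q(0)=0$ and $\abs{Q-1}\le1/\tau$ on $[1,N]$. Since $\nu(K'\ge1)=s\norm{\bfone_T}_D$, equation \eqref{eq:moments} yields
\[
\Big(1-\frac1\tau\Big)s\norm{\bfone_T}_D\le1+\frac1\tau.
\]
With $\phi:=\operatorname{artanh}(N^{-1/2})\ge N^{-1/2}$ we have $(N+1)/(N-1)=\cosh(2\phi)$. Thus $\tau=\cosh(2n\phi)$ and $(\tau+1)/(\tau-1)=\coth^2(n\phi)\le\coth^2(n/\sqrt N)$.
\end{proof}

\begin{theorem}\label{theo:upper}
For all $d\ge2$ and $r\in(0,1]$, the extremal coefficient of a $d$-variate GPC of level $r$ satisfies
\[
\theta\le8B(d,r)\le\frac{16}r\,(\log_2d)^{\log_2(1/r)}.
\]
\end{theorem}

\begin{proof}
Fix $k\ge0$, and put $\Delta:=d^{2^{-k}}$ and $n_i:=\lfloor(i+2)^2\Delta^{2^i}\rfloor$ for $i\ge0$. Then $n_0\le4\Delta$, $n_k\ge d$, and
\[
n_i\ge\big((i+2)^2-1\big)\Delta^{2^i}=(i+1)(i+3)\Delta^{2^i}\ge(i+1)\sqrt{n_{i+1}}.
\]
Applying Lemma \ref{lem:squaring} $k$ times, we get
\[
\theta=\theta_{n_k}\le4\Delta\,r^{-k}\prod_{m=1}^\infty\coth^2(m).
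\]
The product is $1.87\ldots<2$, which proves the first inequality. For the second one take $k=\lceil\log_2\log_2d\rceil$ in \eqref{eq:B}.
\end{proof}

\begin{exam}
The logistic norm $\norm\cdot_p$, $1\le p<\infty$, has $\theta=d^{1/p}$. The H\"usler-Reiss norm generated by $Z_j=\exp(\sigma X_j-\sigma^2/2)$, with $\sigma>0$ and independent standard normal $X_j$, has $\theta\ge\exp((\sigma+o(1))\sqrt{2\log d})$ by Jensen's inequality. In both cases $\theta$ outgrows every power of $\log d$. The level of any GPC with one of these norms must, therefore, tend to zero as $d\to\infty$.

If the $Z_j$ are independent and standard exponential, then $\theta\sim\log d$, and no level above $1/2$ can be maintained in all dimensions.
\end{exam}

\begin{exam}
The fragility index of a GPC above a common high threshold, i.e., the expected number of exceedances given that there is at least one, equals $d/\theta$ (\citet[Section 6]{fapawi19}). At level $r$ it is thus at least $rd/\big(16(\log_2d)^{\log_2(1/r)}\big)$. A large system that is exceedance stable at a fixed level is necessarily fragile.
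\end{exam}

Theorem \ref{theo:upper} concerns the exact formula \eqref{eq:gpc}. It does not extend to the $\delta$-neighborhoods discussed by \citet{fapawi19}: the independence copula satisfies $\abs{1-C(\bfone-\bfx)-\norm{\bfx}_1}\le\norm{\bfx}_1^2/2$ in each dimension, and $\norm{\bfone}_1=d$.

\section{GPC with Unbounded Generators}\label{sec:construction}

Our building block is a random set which is likely to hit any given set of much more than $N^2$ indices. Seen through far fewer than $N$ indices, however, it cannot be distinguished from a random set which is almost always empty.

\begin{lemma}\label{lem:sets}
For each $\alpha\in(1,2)$ there are a constant $b=b(\alpha)>0$ and exchangeable random subsets $J(N)$ of $\N$, $N\in\N$, such that for each finite $T\subset\N$
\begin{align}
P(J(N)\cap T\ne\emptyset)&\ge1-\exp(-b\abs T/N^2),\label{eq:hit}\\
P(J(N)\cap T\ne\emptyset)&=(n/N)^\alpha\,P(J(n)\cap T\ne\emptyset)\quad\text{if }n\in\N,\ \abs T\le n\le N.\label{eq:thin}
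\end{align}
In particular, $P(j\in J(N))\le N^{-\alpha}$ for each $j$.
\end{lemma}

The proof uses a characteristic function which equals $1-c\abs u^\alpha$ near zero. Such functions are known from the local stationary representation of power variograms, cf.\ \citet{gness01}. We construct one with a convenient support.

\begin{proof}
Choose $\kappa\in(0,\pi/2)$ with $\kappa\tan\kappa\le2-\alpha$, and put
\[
g(u):=\frac{u^{\alpha-2}}{\cos(\kappa u)},\qquad0<u\le1.
\]
This function is positive, integrable, nonincreasing and log-convex. Its extension by $g(2-u):=g(u)$ is convex on $(0,2)$. The Fourier coefficients of the $2$-periodic continuation,
\[
g_m=\frac12\int_0^2g(u)\cos(\pi mu)\,du,\qquad m\in\Z,
\]
satisfy $0\le g_m\le g_0$. Indeed, for $m\ne0$ split $[0,2]$ into $\abs m$ intervals $[a,a+4h]$, where $h=1/(2\abs m)$. The integral over one of them is
\[
\int_0^h\big(g(a+s)-g(a+2h-s)-g(a+2h+s)+g(a+4h-s)\big)\cos(\pi ms)\,ds,
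\]
which is nonnegative by convexity.

The Fej\'er means of $g$ converge to $g$ in $L^1$. Multiply them by $\exp(\mathrm i\kappa u)$ and take real parts. With $\omega_m:=\kappa+\pi m$ this gives
\[
\sum_{\abs m<n}\Big(1-\frac{\abs m}n\Big)g_m\cos(\omega_mu)\to_{n\to\infty}u^{\alpha-2}\qquad\text{in }L^1(0,1).
\]
Integrating twice and using monotone convergence, we obtain
\[
\sum_{m\in\Z}\frac{g_m}{\omega_m^2}\big(1-\cos(\omega_mu)\big)=\frac{u^\alpha}{\alpha(\alpha-1)},\qquad0\le u\le1.
\]
The weights $g_m/\omega_m^2$ are summable. Let $\Phi$ take the values $\omega_m$ with probabilities proportional to them. Then, for some $c>0$,
\begin{equation}\label{eq:Phi}
E(1-\cos(u\Phi))=cu^\alpha,\qquad0\le u\le1.
\end{equation}

Put $S_N:=\sin^2(\Phi/(2N))$. Given $S_N$, let each $j\in\N$ belong to $J(N)$ independently with probability $S_N$. Then
\[
P(J(N)\cap T\ne\emptyset)=E\big(1-(1-S_N)^{\abs T}\big).
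\]
The distance from $\Phi$ to $\pi\Z$ is $\kappa$, so the distance from $\Phi/(2N)$ to $\pi\Z$ is at least $\kappa/(2N)$. Hence $S_N\ge b/N^2$ with $b:=(\kappa/\pi)^2$, and \eqref{eq:hit} follows.

The function $\phi\mapsto1-\cos^{2\abs T}(\phi/2)$ is a cosine polynomial of degree $\abs T$ which vanishes at zero. It can therefore be written as $\sum_{l=1}^{\abs T}c_l(1-\cos(l\phi))$. For $N\ge\abs T$, equation \eqref{eq:Phi} now gives
\[
P(J(N)\cap T\ne\emptyset)=N^{-\alpha}\,c\sum_{l=1}^{\abs T}c_l\,l^\alpha,
\]
which implies \eqref{eq:thin}. The last assertion is the case $n=1$.
\end{proof}

Next we stack such sets in layers. From one layer to the next, $N$ is roughly squared and the value of the generator is multiplied by almost $1/r$. Each layer then limits the number of components through which the following layer can be seen, and \eqref{eq:thin} allows us to remove most of the mass of the exponent measure.

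\begin{prop}\label{prop:construction}
Let $\alpha\in(1,2)$, $\eps\in(0,1/4]$ and $0<r\le1-2\eps$. With $b=b(\alpha)$ put
\[
q:=\frac{1-2\eps}r,\qquad A:=\Big\lceil\frac2{(\alpha-1)b\eps^2}\Big\rceil.
\]
Choose $v_1\ge1$ and $N_1\in\N$ such that
\begin{equation}\label{eq:start}
v_1\le q\qquad\text{or}\qquad2ArN_1\le1.
\end{equation}
Define $v_i:=qv_{i-1}$ and $N_i:=2^iAN_{i-1}^2$ for $i\ge2$, and
\[
\Lambda:=1+\sum_{i\ge1}v_iN_i^{-\alpha},\qquad M:=8AN_1.
\]
Then there is an exchangeable generalized Pareto sequence of level $r$ with
\[
\theta(d)\ge\frac{v_k}{2\Lambda}\qquad\text{whenever }k\ge1\text{ and }d\ge M^{2^k}.
\]
\end{prop}

\begin{proof}
By induction,
\begin{equation}\label{eq:Ni}
N_i=\frac{M^{2^{i-1}}}{2^{i+2}A},\qquad i\ge1,
\end{equation}
and thus $\Lambda<\infty$.

\emph{Step 1: The $D$-norm.} Put $v_0:=1$ and $J_0:=\N$. Let $J_1,J_2,\dots$ be independent, with $J_i$ distributed as $J(N_i)$. By the Borel-Cantelli lemma, each $j$ belongs almost surely to only finitely many $J_i$. The mean $\mu$ of $\max\set{v_i:\,j\in J_i}$ does not depend on $j$, and $1\le\mu\le\Lambda$. With $w_i:=v_i/\mu$, the variables
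\[
Z_j:=\max\set{w_i:\,j\in J_i},\qquad j\in\N,
\]
generate a $D$-norm on each $\R^d$. If $d\ge M^{2^k}$, then $bd/N_k^2\ge bA^2\ge1$ by \eqref{eq:Ni}. By \eqref{eq:hit}, the extremal coefficient is then at least $w_k(1-e^{-1})\ge v_k/(2\Lambda)$.

For $\bfx\in[0,\infty)^d$ and $t>0$ put $T_i(t):=\set{j\le d:\,w_ix_j\ge t}$. Equation \eqref{eq:nu} becomes
\begin{equation}\label{eq:layers}
\norm{\bfx}_D=\int_0^\infty P\big(J_i\cap T_i(t)\ne\emptyset\text{ for some }i\ge0\big)\,dt.
\end{equation}

\emph{Step 2: The sets $T_i(t)$ are small.} Put $\delta_i:=2^{-i-1}(\alpha-1)\eps$. We claim that, for any $d$, the conditions $\norm{\bfx}_D\le r$ and $t>1-\eps$ imply
\begin{equation}\label{eq:small}
T_0(t)=\emptyset,\qquad\abs{T_i(t)}\le n_i(t):=\lfloor\delta_iN_i/t\rfloor,\quad i\ge1.
\end{equation}
The first assertion follows from $w_0x_j\le r<t$. Let $i,l\ge1$. If $J_l$ meets $T_i(t)$, then $\max_jx_jZ_j\ge tv_l/v_i$. Taking expectations and using \eqref{eq:hit}, we find
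\begin{equation}\label{eq:budget}
1-\exp\big(-b\abs{T_i(t)}/N_l^2\big)\le\frac{rv_i}{tv_l}.
\end{equation}
For $i\ge2$ choose $l=i-1$. The right-hand side is then $(1-2\eps)/t\le1-\eps$. Since $-\log(1-z)\le z/\eps$ for $0\le z\le1-\eps$, we get
\[
\abs{T_i(t)}\le\frac{N_{i-1}^2}{b\eps t}=\frac{N_i}{2^iAb\eps t}\le\frac{\delta_iN_i}t.
\]
For $i=1$ we use \eqref{eq:start}. If $v_1\le q$, then $w_1x_j\le qr<t$, and $T_1(t)$ is empty. If $2ArN_1\le1$, choose $l=1$ in \eqref{eq:budget}. The right-hand side is now $r/t\le1-\eps$, and so
\[
\abs{T_1(t)}\le\frac{rN_1^2}{b\eps t}\le\frac{N_1}{2Ab\eps t}\le\frac{\delta_1N_1}t.
\]
This proves \eqref{eq:small}. Note that $n_i(t)\le N_i$, and that $n_i(t)$ depends neither on $\bfx$ nor on $d$.

\emph{Step 3: Removing mass.} For each $t>0$ we define independent random sets $J_0^t,J_1^t,\dots$. If $t\le1-\eps$, let $J_i^t$ be distributed as $J_i$. If $t>1-\eps$, put $J_0^t:=\emptyset$, and for $i\ge1$ let $J_i^t$ be a copy of $J(n_i(t))$ with probability $(n_i(t)/N_i)^\alpha$ and empty otherwise. In particular, it is empty if $n_i(t)=0$.

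If $\norm{\bfx}_D\le r$, then \eqref{eq:small} and \eqref{eq:thin} show that
\[
P(J_i^t\cap T_i(t)\ne\emptyset)=P(J_i\cap T_i(t)\ne\emptyset),\qquad i\ge0,\ t>0.
\]
By the independence of the layers, \eqref{eq:layers} remains true for such $\bfx$ with $J_i^t$ in place of $J_i$.

Consider the measure under which $t$ follows Lebesgue measure on $(0,\infty)$ and, given $t$, the sets $J_i^t$ have the distribution just described. Restrict it to the event that at least one of these sets is nonempty. The restriction has total mass at most
\[
1-\eps+\sum_{i\ge1}\int_{1-\eps}^\infty\Big(\frac{\delta_i}t\Big)^\alpha dt
\le1-\eps+\frac2{\alpha-1}\sum_{i\ge1}\delta_i=1.
\]
On this event define
\[
Y_j:=\min\set{t/w_i:\,j\in J_i^t},\qquad j\in\N,
\]
with $\min\emptyset:=\infty$. The minimum is almost everywhere over a finite set, because $P(j\in J_i^t)\le N_i^{-\alpha}$ for $i\ge1$. Assign the missing mass to the constant sequence $\infty$. The result is an exchangeable random sequence in $(0,\infty]$.

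We have $Y_j\le x_j$ for some $j\le d$ iff $J_i^t$ meets $T_i(t)$ for some $i$. Therefore
\[
P\big((Y_1,\dots,Y_d)\in L(\bfx)\big)=\norm{\bfx}_D\qquad\text{if }\norm{\bfx}_D\le r.
\]
Lemma \ref{lem:completion}, with the same $W$ for all $j$, provides the required sequence.
\end{proof}

The simplest choice in Proposition \ref{prop:construction} is $N_1=1$ and $v_1=q$. Then $N_i\ge2^{2^{i-1}-1}$ and $v_i\le r^{-i}$, so that
\[
\Lambda\le\Lambda_0(r):=1+\sum_{i\ge1}r^{-i}\,2^{1-2^{i-1}}<\infty,
\]
whatever $\alpha$ and $\eps$ are. For $d\ge2$ let $k(d)$ be the smallest integer $k\ge0$ with $d<(8A)^{2^{k+1}}$. The resulting sequence satisfies
\begin{equation}\label{eq:simple}
\theta(d)\ge\frac{q^{k(d)}}{2\Lambda_0(r)}\ge\frac r{2\Lambda_0(r)}\left(\frac{\log d}{\log(8A)}\right)^{\log_2q}.
\end{equation}
The first inequality is trivial if $k(d)=0$ and follows from the proposition otherwise. The second one uses $1\le q\le1/r$ and $2^{k(d)+1}>\log d/\log(8A)$.

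\begin{theorem}\label{theo:sequences}
Let $r\in(0,1]$ and $\gamma\ge0$. A generalized Pareto sequence of level $r$ with
\[
\frac{\theta(d)}{(\log d)^\gamma}\to_{d\to\infty}\infty
\]
exists iff $r<2^{-\gamma}$. In this case it can be chosen exchangeable.
\end{theorem}

\begin{proof}
If $r\ge2^{-\gamma}$, the ratio is bounded by Theorem \ref{theo:upper}. If $r<2^{-\gamma}$, take $\alpha=3/2$, choose $\eps$ so small that $q>2^\gamma$, and apply \eqref{eq:simple}.
\end{proof}

The case $\gamma=0$ provides, at each level $r<1$, a generalized Pareto sequence with $\theta(d)\to\infty$. Every sequence $Z_1,Z_2,\dots$ which generates its $D$-norms has $E(\sup_jZ_j)=\infty$. Boundedness of the generator is thus a limitation of the construction $U/\bfZ$, and is not implied by exceedance stability at a level $r<1$.

\section{Sharpness of the Upper Bound}\label{sec:sharp}

We can now establish the main result.

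\begin{theorem}\label{theo:main}
\textup{(i)} For each $\eta\in(0,1/2]$ and $r_0\in(0,1)$ there is a constant $c=c(\eta,r_0)>0$ such that
\[
c\,B(d,r)^{1-\eta}\le\Theta(d,r)\le8B(d,r),\qquad d\ge2,\quad0<r\le r_0.
\]
Consequently, $\log\Theta(d,r)/\log B(d,r)\to1$ as $d\to\infty$, uniformly for $r\in(0,r_0]$.

\textup{(ii)} For each $r\in(0,1)$ there is a constant $c(r)>0$ such that, for all large $d$,
\[
c(r)\left(\frac{\log d}{\log\log\log d}\right)^{\log_2(1/r)}\le\Theta(d,r)\le\frac{16}r\,(\log_2d)^{\log_2(1/r)}.
\]
\end{theorem}

\begin{proof}
The upper bounds are those of Theorem \ref{theo:upper}.

(i) Put $\alpha:=2-\eta\ge3/2$, and choose $\eps\in(0,1/4]$ with $1-2\eps\ge r_0^\eta$. Then Proposition \ref{prop:construction} applies to each $r\le r_0$, with $q\ge r^{-(1-\eta)}$. The constant $A$ depends only on $\eta$ and $r_0$. Put $r_1:=(8A)^{-2}$. We distinguish three cases.

Suppose first that $r\ge r_1$. With $k=k(d)$ we have
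\[
B(d,r)\le r^{-k-1}d^{2^{-k-1}}\le(8A)^3r^{-k},
\]
while \eqref{eq:simple} gives $\Theta(d,r)\ge r^{-k(1-\eta)}/(2\Lambda_0(r_1))$. This implies the lower bound.

If $r<r_1$ and $d\le1/r$, then $\norm\cdot_1$ has a GPC of level $r$ by Example \ref{ex:standard}. Hence $\Theta(d,r)=d\ge B(d,r)\ge1$.

Finally, let $r<r_1$ and $d>1/r$. Choose $k\ge1$ such that
\[
\Delta:=d^{2^{1-k}}\in(1/r,1/r^2].
\]
Then $B(d,r)\le r^{1-k}\Delta$. We apply Proposition \ref{prop:construction} with
\[
v_1:=\Delta,\qquad N_1:=\big\lfloor\sqrt\Delta/(8A)\big\rfloor\ge1.
\]
Condition \eqref{eq:start} holds, since $2ArN_1\le r\sqrt\Delta\le1$. Moreover $\sqrt\Delta/2\le M\le\sqrt\Delta$, and thus $M^{2^k}\le d$.

It remains to bound $\Lambda$. From $q\le\Delta$ we get $v_i\le\Delta^i\le(2M)^{2i}$. Together with \eqref{eq:Ni} this yields
\[
v_iN_i^{-\alpha}\le16^{i+1}A^2M^{2i-\alpha2^{i-1}}.
\]
The exponent of $M$ equals $\eta$ for $i=1$ and $2\eta$ for $i=2$. For $i\ge3$ it is at most $2i-3\cdot2^{i-2}\le0$. As $M\ge2$, summation gives $\Lambda\le K_0A^2M^{2\eta}\le K_0A^2\Delta^\eta$ with an absolute constant $K_0$. We conclude that
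\[
\Theta(d,r)\ge\frac{q^{k-1}\Delta}{2\Lambda}\ge\frac{(r^{1-k}\Delta)^{1-\eta}}{2K_0A^2}\ge\frac{B(d,r)^{1-\eta}}{2K_0A^2}.
\]

The uniform convergence follows, because $\eta$ is arbitrary and $B(d,r)\ge B(d,r_0)\to\infty$.

(ii) For large $d$ we use \eqref{eq:simple} with $\alpha=3/2$ and $\eps=1/\log\log d$. Then $\log(8A)=O(\log\log\log d)$ and
\[
\log_2q=\log_2(1/r)+\log_2(1-2\eps)\ge\log_2(1/r)-4\eps.
\]
Since $(\log d)^{-4\eps}=e^{-4}$, the lower bound follows.
\end{proof}

\begin{exam}
Let the level decrease polynomially, $r=d^{-\beta}$ with $\beta>0$. Theorem \ref{theo:main} gives
\[
\frac{\log\Theta(d,d^{-\beta})}{\log d}\to_{d\to\infty}\min_{k=0,1,2,\dots}\big(k\beta+2^{-k}\big).
\]
The limit is piecewise linear in $\beta$, with a kink at each of the points $1/2,1/4,1/8,\dots$. The standard construction only reaches the exponent $\min(\beta,1)$. At level $d^{-1/2}$, for instance, it allows $\theta=\sqrt d$, whereas $\theta=d^{1-o(1)}$ is possible.
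\end{exam}

We do not know whether the triple logarithm in Theorem \ref{theo:main}(ii) can be removed.

\section{A Level for Arbitrary D-Norms}\label{sec:universal}

So far we were free to choose the $D$-norm. If it is prescribed, Example \ref{ex:standard} guarantees the level $1/d$. We now determine the best guarantee in terms of the dimension. For $d=2$ it reduces to the result of \citet{kaur95}. We abbreviate
\[
\ell_{ij}(\bfx):=\norm{x_i\bfe_i+x_j\bfe_j}_D,\qquad i\ne j.
\]

\begin{theorem}\label{theo:universal}
Let $d\ge2$. For each $D$-norm on $\R^d$ there is a copula $C$ such that
\[
1-C(\bfone-\bfx)=\norm{\bfx}_D\qquad\text{for all }\bfx\ge\bfzero\text{ with }\max_{i\ne j}\ell_{ij}(\bfx)\le\frac2d.
\]
In particular, $C$ is a GPC of level $2/d$. The norm $\norm\cdot_1$ has no GPC of a higher level.
\end{theorem}

The first step of the proof selects a threshold vector which is balanced in the sense of cooperative game theory, cf.\ \citet{scarf67}.

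\begin{proof}
If $\bfU$ follows a GPC of level $r$ with norm $\norm\cdot_1$, then any two of the events $\set{U_j>1-r/2}$ intersect in a null set. Hence $dr/2\le1$, which is the last assertion.

From now on let $r:=2/d$. We may assume that the norm is strictly increasing in each coordinate on $[0,\infty)^d$. Otherwise we apply the result to the $D$-norms $(1-\eps)\norm\cdot_D+\eps\norm\cdot_1$ and let $\eps\downarrow0$ along a sequence for which the copulas converge uniformly. The limit has the required form where $\max_{i\ne j}\ell_{ij}(\bfx)<r$, and by continuity on the closure of this set.

\emph{Step 1: A balanced threshold.} We claim that there are $\bfa\in[0,r]^d$ and weights $\lambda_{ij}=\lambda_{ji}\ge0$, $i\ne j$, such that for all $i$ and all $j\ne i$
\begin{equation}\label{eq:balanced}
\lambda_i:=\sum_{l\ne i}\lambda_{il}=1,\qquad\ell_{ij}(\bfa)\ge r,\qquad\ell_{ij}(\bfa)=r\ \text{ if }\lambda_{ij}>0.
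\end{equation}
Map $a_i\in[0,2r]$ to the point of $[0,2r]$ nearest to $a_i+\lambda_i-1$, and map $\lambda_{ij}\in[0,2]$ to the point of $[0,2]$ nearest to $\lambda_{ij}+r-\ell_{ij}(\bfa)$. By Brouwer's theorem this map has a fixed point. There we have
\begin{align*}
\lambda_i>1&\implies a_i=2r,&\ell_{ij}(\bfa)>r&\implies\lambda_{ij}=0,\\
\lambda_i<1&\implies a_i=0,&\ell_{ij}(\bfa)<r&\implies\lambda_{ij}=2.
\end{align*}
As $\ell_{ij}(\bfa)\ge a_i$, the first line excludes $\lambda_i>1$. The last implication then gives $\ell_{ij}(\bfa)\ge r$ for all pairs. If $a_i>0$, then $\lambda_i=1$, and so $a_i\le\ell_{ij}(\bfa)=r$ for some $j$.

It remains to deal with an index $i$ for which $\delta:=1-\lambda_i>0$. In this case $a_i=0$. For each $j\ne i$ it follows that $a_j=\ell_{ij}(\bfa)=r$ and $\lambda_j=1$. The total weight $w$ of the pairs not containing $i$ satisfies $2w=d-1-\lambda_i\ge\delta$. Multiply the weights of these pairs by $1-\delta/(2w)$, and add to each $\lambda_{ij}$ the weight that $j$ has lost. This raises $\lambda_i$ by $\delta$ and proves \eqref{eq:balanced}.

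For nonnegative numbers $z_j$ we have $\max_jz_j\le\sum_{i<j}\lambda_{ij}\max(z_i,z_j)$, and $\sum_{i<j}\lambda_{ij}=d/2=1/r$. Taking $z_j=x_jZ_j$, we obtain for $\bfx\ge\bfzero$
\begin{equation}\label{eq:cover}
\norm{\bfx}_D\le1\qquad\text{if }\ell_{ij}(\bfx)\le r\text{ for all pairs with }\lambda_{ij}>0.
\end{equation}
In particular $\nu(L(\bfa))\le1$. Let $\bfY^0$ be a rv whose distribution equals $\nu$ on $L(\bfa)$ and has its remaining mass at $(\infty,\dots,\infty)$.

\emph{Step 2: Modifying the components.} Fix $j$. For $t\in[a_j,r]$ and $i\ne j$ let $\xi_i(t)\ge0$ be the solution of $\norm{\xi_i(t)\bfe_i+t\bfe_j}_D=r$. It is continuous and decreasing in $t$, with $\xi_i(r)=0$, and \eqref{eq:balanced} gives $\xi_i(t)\le a_i$. Put $\xi_j(t):=t$. By \eqref{eq:balanced} and \eqref{eq:cover}, the vector $\bfxi(t)$ satisfies $\norm{\bfxi(t)}_D\le1$. Define
\[
\tau(\bfy):=\min\set{t\in[a_j,r]:\ y_i\ge\xi_i(t)\text{ for all }i\ne j}.
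\]
For $t\in[a_j,r]$ we have $\tau(\bfy)>t$ iff $y_i<\xi_i(t)$ for some $i\ne j$. Consider the disjoint sets
\[
F_t:=\set{\bfy:\,\tau(\bfy)>t\text{ or }y_j\le\tau(\bfy)},\qquad H_t:=\set{\bfy:\,\tau(\bfy)<y_j\le t}.
\]
Both are contained in $L(\bfxi(t))$. Moreover $F_t\subset L(\bfa)$, because $\bfy>\bfa$ implies $\tau(\bfy)=a_j<y_j$. With the event $\Omega_j:=\set{Y_j^0>\tau(\bfY^0)}$ we therefore get
\[
P\big(\Omega_j,\ \tau(\bfY^0)\le t\big)=1-\nu(F_t)\ge\nu(H_t),\qquad t\in[a_j,r].
\]
The function $t\mapsto\nu(H_t)$ is continuous and nondecreasing, and it vanishes at $a_j$. By the quantile coupling, using an auxiliary uniform variable, we can thus define on $\Omega_j$ a random variable $Y_j$ in $(a_j,r]\cup\set\infty$ with
\[
Y_j\ge\tau(\bfY^0),\qquad P(\Omega_j,\ Y_j\le t)=\nu(H_t),\quad t\in[a_j,r].
\]
Outside $\Omega_j$ put $Y_j:=Y_j^0$. For $t\in[a_j,r]$ this variable has three properties.
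\begin{itemize}
\item[(a)] $Y_j=Y_j^0$ as soon as one of the two is at most $a_j$.
\item[(b)] On $\set{\tau(\bfY^0)>t}$ we have $Y_j\le t$ iff $Y_j^0\le t$.
\item[(c)] $P(Y_j\le t)=\nu\big(y_j\le\min(t,\tau(\bfy))\big)+\nu(H_t)=\nu(y_j\le t)=t$.
\end{itemize}
We carry out this modification for each $j$, always starting from the same $\bfY^0$.

\emph{Step 3: Verification.} Let $\bfx\ge\bfzero$ satisfy $\ell_{ij}(\bfx)\le r$ for all pairs. If $\bfx\le\bfa$, then (a) gives $P(\bfY\in L(\bfx))=P(\bfY^0\in L(\bfx))=\norm{\bfx}_D$.

Otherwise $t:=x_j\in(a_j,r]$ for some $j$. We use the notation of Step 2 for this $j$. Then $x_i\le\xi_i(t)\le a_i$ for $i\ne j$. Put
\[
G:=\set{\bfy:\,y_i<x_i\text{ for some }i\ne j}\subset L(\bfa).
\]
By (a), the events $\set{Y_i=x_i}$, $i\ne j$, are null sets, and $\bfY\in G$ iff $\bfY^0\in G$. The latter implies $\tau(\bfY^0)>t$. Properties (b) and (c) now yield
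\begin{align*}
P(\bfY\in L(\bfx))&=P(Y_j\le t)+P(\bfY\in G,\ Y_j>t)\\
&=\nu(y_j\le t)+\nu(G\cap\set{y_j>t})=\nu(L(\bfx))=\norm{\bfx}_D.
\end{align*}
An application of Lemma \ref{lem:completion} finishes the proof.
\end{proof}

\end{document}
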